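# Inference for Mediation and Interventional Effects in Causal Graphical Models with Parent Sets Proportional to the Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** The MIDA method estimates an individual mediation effect by averaging least squares coefficients over all parent sets compatible with a Markov equivalence class. Chakrabortty, Nandy and Li proved its asymptotic normality in linear structural equation models when the degree $q$ of the mediator is $o(\sqrt n)$. We show that the unmodified estimator is asymptotically normal as long as each regression has at most $(1-\delta)n$ coefficients, for a fixed $\delta>0$. There may be exponentially many regressions, all misspecified. The remainder in the linear expansion is at most of order $\sqrt q/n$, in place of $q/n$, and we give a necessary and sufficient condition for it to be negligible. When this condition fails, the variance is inflated by an explicit function of the canonical correlations between adjustment sets. We construct a closed-form consistent estimator of this variance, and obtain confidence intervals and tests. The results rest on a normal approximation at rate $n^{-1/2}$ for sums of least squares contrasts over overlapping subsets of covariates.

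## 1. Introduction

Observational data usually identify a causal directed acyclic graph (DAG) only up to Markov equivalence. The IDA method of Maathuis et al. (2009) therefore computes one adjusted regression coefficient for each DAG in the equivalence class. Chakrabortty, Nandy and Li (2018), henceforth CNL, adapted this idea to mediation analysis with many interrelated mediators. Their estimator, MIDA, multiplies the estimated effect of the treatment on a mediator by the average of the possible effects of that mediator on the response.

CNL also gave a distribution theory. Suppose the mediator has $q_j$ neighbors and $L_j$ distinct possible parent sets. Their Theorems 5.1 and 6.1 give a linear expansion with remainder $O_P\{(q_j+\log L_j)/n\}$, and their limit theorems require $q_j+\log L_j=o(\sqrt n)$. Their consistency theorem, in contrast, allows degrees up to $n^{1-b}$ for any $b>0$. The least squares intervals of Wei et al. (2024) for related averaged effects also rest on sparsity and eigenvalue conditions.

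The obstacle is misspecification. With non-Gaussian errors, the mean of the response given an adjustment set is generally nonlinear, and misspecified least squares with $d$ covariates can have bias of order $d/n$. For a single regression, bias corrections reach $d=o(n^{2/3})$ up to logarithms (Chang et al., 2023; Lin et al., 2024), and more recently $d\log^2(en)=o(n)$ (Chang and Kuchibhotla, 2026). These corrections apply to more general distributions than ours. The closest result for the uncorrected estimator is Theorem 1(iii) of Chang et al. (2023), which reaches $d=o(n^{2/3})$, up to logarithms, when the whitened covariates have independent entries. Their Remark 2 already observes that such independence reduces the leading bias term.

For $d$ proportional to $n$, Cattaneo et al. (2018) treat regressions whose errors have negligible conditional mean. Dörnemann and Dette (2022) prove a central limit theorem for diagonal entries of a sample precision matrix when the population covariance is diagonal. Lahiry et al. (2026) study mediation by debiased ridge regression, with Gaussian mediator errors of known covariance. None of these results covers an average of many large, overlapping, misspecified regressions.

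**Our contributions.** We develop the distribution theory of such averages in linear structural equation models.

1. We bound the bias by $O(1/n)$ and the remainder by $O(\sqrt d/n)$, with no factor for the number of regressions. We also give a normal approximation at rate $n^{-1/2}$ and a root-$n$ consistent variance estimator. All of this holds for $d\le(1-\delta)n$ (Theorem 3.1).
2. We characterize exactly when the averaged effect is asymptotically linear with the influence function of CNL (Theorem 4.1). An average adjustment set size of $o(n)$ suffices.
3. We obtain inference for MIDA whether or not it is asymptotically linear (Theorem 4.2 and Corollary 4.1). The numbers of parents and of confounders may both be proportional to $n$, and the degree only needs to satisfy $\log(1+q_j)=o(n)$.

The proofs combine leave-one-out resolvent calculations, as in Bai and Silverstein (2004), with Stein's method in the manner of Chatterjee (2008). Overlap factors like the one in our Lemma A.2 appear in risk formulas for regression ensembles (LeJeune et al., 2020; Ruben and Pehlevan, 2023). They also appear, with a rate, for two ridge fits in Proposition B.11 of arXiv:2612.41595. Here we need them for arbitrary pairs of covariate sets under misspecification.

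*Organization.* Section 2 describes the model. Section 3 contains the regression theory, and Section 4 applies it to MIDA. Section 5 discusses limitations. Proofs are in Appendix A and supporting lemmas are in Appendix B.

## 2. Preliminaries

### 2.1. Linear Structural Equation Models

We observe $n$ independent copies of $X=(X_1,\dots,X_p)^T$, generated by the linear structural equation model (LSEM)
$$X-\mu=\mathsf B^T(X-\mu)+\epsilon .$$
Here $\mathsf B$ is the weighted adjacency matrix of a DAG, and the errors $\epsilon_m$ are independent and centered. The whole model may depend on $n$. We assume the following throughout.

**Assumption 2.1** (Sub-Gaussian errors). For a constant $K$ and all $m$, $\operatorname{Var}(\epsilon_m)>0$ and $\|\epsilon_m\|_{\psi_2}\le K\operatorname{sd}(\epsilon_m)$.

In particular $\Sigma=\operatorname{Cov}(X)$ is nonsingular. The errors may be skewed or discrete.

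### 2.2. Problem Setup and the MIDA Estimator

The variables $X_1,\dots,X_{t-1}$ are confounders, $X_t$ is the treatment, $X_{t+1},\dots,X_{p-1}$ are potential mediators, and $X_p$ is the response. As in CNL, the nodes in $[t]=\{1,\dots,t\}$ have no parents outside $[t]$, and the response has no children. Let $\mathcal C$ be the completed partially directed acyclic graph (CPDAG) representing the equivalence class of the DAG on the mediators.

Fix a mediator $j$, and let $q_j$ be its degree in $\mathcal C$. Draw a DAG $\mathcal G$ uniformly from the class. Let $(\pi_S)_{S\in\mathcal S}$ be the distribution of $S=[t]\cup\{j\}\cup\mathrm{pa}_{\mathcal G}(j)$, with support $\mathcal S$. Write $\beta_S$ for the coefficient of $X_j$ in the population regression of $X_p$ on $X_S$. Write $\theta$ for the coefficient of $X_t$ in the regression of $X_j$ on $X_{[t]}$. The targets of CNL are
$$\vartheta=\sum_{S\in\mathcal S}\pi_S\beta_S,\qquad \eta=\theta\vartheta ,$$
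the averaged interventional effect and the identifiable version of the individual mediation effect.

MIDA replaces $\mathcal C$ by an estimate $\hat{\mathcal C}$ and each coefficient by its ordinary least squares (OLS) estimate. This gives $\hat\theta$, $\hat\vartheta$ and $\hat\eta=\hat\theta\hat\vartheta$. All regressions include an intercept.

### 2.3. Notations

We write $\tau_{m|S}$ for the standard deviation of the residual in the population regression of $X_m$ on $X_S$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $\|\cdot\|_F$ the Frobenius norm, and $d_W$ the Wasserstein-1 distance. Constants $c,C>0$ depend only on $K$, $\delta$ and, for the results of Section 4, on $\Lambda$ below. Constants $C_k$ may also depend on $k$.

## 3. Least Squares over Many Large Subsets of Covariates

This section uses the LSEM but not the causal roles of the variables.

**Setup and definitions.** Consider a finite family of regressions indexed by $r$. Regression $r$ has covariates $X_{S_r}$, a response $Y_r$ among the other coordinates of $X$, and a nonzero contrast $c_r\in\mathbb R^{S_r}$. Put $d_r=|S_r|+1$ and $\nu_r=n-d_r$. The target is
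$$\beta=\sum_r c_r^T\Sigma_{S_rS_r}^{-1}\operatorname{Cov}(X_{S_r},Y_r),$$
and $\hat\beta$ is the corresponding sum of OLS contrasts.

Let $A_r=c_r^T\Sigma_{S_rS_r}^{-1}(X_{S_r}-\mu_{S_r})$, and let $B_r$ be the population residual of regression $r$. The classical influence function, its variance, and the remainder are
$$Z=\sum_rA_rB_r,\qquad \sigma_0^2=EZ^2,\qquad \mathrm{Rem}=\hat\beta-\beta-\frac1n\sum_{i=1}^nZ_i .$$
We measure errors on the scales $\omega_r=\operatorname{sd}(A_r)\operatorname{sd}(B_r)$ and $\omega=\sum_r\omega_r$. For two regressions $r,s$, define
$$
\begin{aligned}
g_{rs}&=E(A_rA_s)E(B_rB_s)+E(A_rB_s)E(B_rA_s),\\
\chi_{rs}&=E(A_rB_rA_sB_s)-g_{rs},\\
\gamma_{rs}&=n^{-1}\big\{1+\operatorname{tr}(\Sigma_{S_rS_r}^{-1}\Sigma_{S_rS_s}\Sigma_{S_sS_s}^{-1}\Sigma_{S_sS_r})\big\}.
\end{aligned}
$$
Thus $\chi_{rs}$ is a fourth cumulant, and $n\gamma_{rs}-1$ is the sum of squared canonical correlations between the two covariate sets. We have $\sigma_0^2=\sum_{r,s}(g_{rs}+\chi_{rs})$. The variance that applies in high dimensions is
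$$\sigma^2=\sum_{r,s}\Big(\frac{g_{rs}}{1-\gamma_{rs}}+\chi_{rs}\Big).\tag{3.1}$$

**The variance estimator.** Let $\hat\Sigma$ be the sample covariance matrix with divisor $n$. Let $\hat e_{r,i}$ be the OLS residuals. Let $\Pi_r$ be the $n\times n$ projection onto the orthogonal complement of the design columns of regression $r$, including the intercept. Write $\langle u,v\rangle_n=n^{-1}\sum_iu_iv_i$, and set
$$
\begin{aligned}
\hat A_{r,i}&=c_r^T\hat\Sigma_{S_rS_r}^{-1}(X_{S_r,i}-\bar X_{S_r}),\qquad \hat B_{r,i}=(n/\nu_r)\,\hat e_{r,i},\\
\hat g_{rs}&=\langle\hat A_r,\hat A_s\rangle_n\langle\hat B_r,\hat B_s\rangle_n+\langle\hat A_r,\hat B_s\rangle_n\langle\hat B_r,\hat A_s\rangle_n,\\
\hat\gamma_{rs}&=1-1/\max\{1,\ n\operatorname{tr}(\Pi_r\Pi_s)/(\nu_r\nu_s)\}.
\end{aligned}
$$
Our estimator is
$$\hat\sigma^2=\frac1n\sum_{i=1}^n\Big(\sum_r\hat A_{r,i}\hat B_{r,i}\Big)^2-\sum_{r,s}\hat\gamma_{rs}\hat g_{rs}.\tag{3.2}$$
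For comparison, the sandwich estimator used by CNL and its deterministic approximation are
$$\hat\sigma_{\rm sw}^2=\frac1n\sum_{i=1}^n\Big(\sum_r\hat A_{r,i}\hat e_{r,i}\Big)^2,\qquad \sigma^2_{\rm sw}=\sum_{r,s}\frac{\nu_r\nu_s}{n^2}\Big\{\frac{g_{rs}}{(1-\gamma_{rs})^2}+\chi_{rs}\Big\}.$$

**Theorem 3.1** (Expansion, normal approximation and variance estimation). *Fix $\delta\in(0,1)$. There are $c_0>0$ and $n_0$, depending only on $K$ and $\delta$, with the following property. Suppose that $n\ge n_0$, that $\max_rd_r\le(1-\delta)n$, and that the collection $\{S_r\}$ has at most $e^{c_0n}$ inclusion-maximal members. Then there is an event $\mathcal E$ with $P(\mathcal E^c)\le Ce^{-c_0n}$, on which all OLS fits are unique, such that the following hold.*

*(i) For every $k\ge2$,*
$$|E\{1_{\mathcal E}(\hat\beta-\beta)\}|\le\frac{C\omega}{n},\qquad \|1_{\mathcal E}\mathrm{Rem}\|_{L^k}\le \frac{C_k}{n}\sum_r\omega_r\sqrt{d_r}.$$

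*(ii) $\big|nE(1_{\mathcal E}\mathrm{Rem}^2)-(\sigma^2-\sigma_0^2)\big|\le C\omega^2n^{-1/2}$.*

*(iii) If $\sigma>0$, then*
$$d_W\big(1_{\mathcal E}\sqrt n(\hat\beta-\beta)/\sigma,\ N(0,1)\big)\le C(\omega/\sigma)^3n^{-1/2}.$$

*(iv) $E(1_{\mathcal E}|\hat\sigma^2-\sigma^2|)+E(1_{\mathcal E}|\hat\sigma_{\rm sw}^2-\sigma_{\rm sw}^2|)\le C\omega^2n^{-1/2}$.*

**Remark 3.1** (Sharpness). For a single regression, $g=\omega^2$ and $\gamma=d/n$. Part (ii) then reads
$$nE(1_{\mathcal E}\mathrm{Rem}^2)=\omega^2\{d/(n-d)+O(n^{-1/2})\}.$$
So the rate $\sqrt d/n$ in (i) is attained for every admissible error distribution once $d\ge C\sqrt n$.

**Remark 3.2** (Rescaling the sandwich does not suffice). For a single regression,
$$\sigma^2=\frac{\omega^2}{1-\gamma}+\chi,\qquad \sigma_{\rm sw}^2=\omega^2+(1-\gamma)^2\chi .$$
The two terms need different corrections, so no factor depending only on $d/n$ repairs the sandwich for all error distributions. With Gaussian errors and $d/n\to1/2$, its nominal 95% interval has limiting coverage $2\Phi(1.96/\sqrt2)-1\approx0.83$.

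## 4. Asymptotic Properties: Inference for MIDA

We now consider any sequence of models and mediators as in Section 2.2 that satisfies the following conditions.

**Assumption 4.1** (Dimensions). For a fixed $\delta\in(0,1)$, $\max_{S\in\mathcal S}(|S|+1)\le(1-\delta)n$. Moreover, $\log(1+q_j)=o(n)$.

**Assumption 4.2** (Comparable scales). Put $w_S=\tau_{p|S}/\tau_{j|S\setminus\{j\}}$ and $w_0=\operatorname{sd}(\epsilon_p)/\tau_{j|[t]}$. For a constant $\Lambda$, $\max_{S\in\mathcal S}w_S\le\Lambda w_0$.

**Assumption 4.3** (Graph recovery). $P(\hat{\mathcal C}\ne\mathcal C)\to0$.

Apart from the margin $\delta$, the first part of Assumption 4.1 is needed for MIDA to be defined. Assumption 4.3 is also made by CNL, and it is trivial for a known graph. Assumptions 2.1 and 4.2 follow from their sub-Gaussian and eigenvalue conditions, together with the lower bound on the error variances used in the proof of their Theorem 4.1. We need no eigenvalue bounds on $\Sigma$, and we do not need the conditional variance bounds in their Assumption 6.2.

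### 4.1. Asymptotic Linearity

Apply Section 3 to the regressions of $X_p$ on $X_S$, $S\in\mathcal S$, with contrasts that give weight $\pi_S$ to the coefficient of $X_j$. Write $Z$, $\sigma_0^2$ and $\sigma_\vartheta^2$ for the resulting influence function, classical variance and variance (3.1). Define
$$\bar d=\sum_S\pi_S(|S|+1),\qquad \bar\gamma=\sum_{S,S'}\pi_S\pi_{S'}\gamma_{SS'}\le\bar d/n .$$

**Theorem 4.1** (Exact condition for asymptotic linearity). *Under Assumptions 2.1 and 4.1–4.3:*

*(i) $w_0^2\le\sigma_0^2\le Cw_0^2$ and $w_0^2\bar\gamma\le\sigma_\vartheta^2-\sigma_0^2\le Cw_0^2\bar\gamma$.*

*(ii) $\hat\vartheta-\vartheta=n^{-1}\sum_iZ_i+O_P(\sigma_0\sqrt{\bar d}/n)$.*

*(iii) The remainder in (ii) is $o_P(\sigma_0/\sqrt n)$ if and only if $\bar\gamma\to0$.*

Since $\bar d\le q_j+t+2$, part (ii) replaces the rate $(q_j+\log L_j)/n$ of CNL by $\sqrt{q_j+1}/n$ in their setting of fixed $t$.

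**Remark 4.1** (All mediators at once). Suppose that $p=O(n^a)$, that all adjustment sets have size $O(n^{1-b})$ with $b>0$, and that Assumption 4.2 holds with the same $\Lambda$ for all $j$. Apply Theorem 3.1(i) with $k>2a/b$ and take a union bound. The remainder is then $o_P(\sigma_0/\sqrt n)$ simultaneously over all mediators. This covers all the growth rates for which CNL proved consistency.

### 4.2. Asymptotic Normality

Put
$$\sigma_\theta^2=\frac{n}{n-t-1}\,\frac{\tau_{j|[t]}^2}{\tau_{t|[t-1]}^2}.$$
Let $\hat\sigma_\theta^2$ and $\hat\sigma_\vartheta^2$ be the estimators (3.2) for $\hat\theta$ and $\hat\vartheta$, the latter computed from $\hat{\mathcal C}$.

**Theorem 4.2** (Joint asymptotic normality). *Under Assumptions 2.1 and 4.1–4.3,*
$$\sqrt n\Big(\frac{\hat\theta-\theta}{\sigma_\theta},\frac{\hat\vartheta-\vartheta}{\sigma_\vartheta}\Big)\xrightarrow{d}N(0,\mathrm{Id}_2),\qquad \frac{\hat\sigma_\theta^2}{\sigma_\theta^2}\xrightarrow{P}1,\qquad\frac{\hat\sigma_\vartheta^2}{\sigma_\vartheta^2}\xrightarrow{P}1 .$$

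Corollary 6.1 of CNL normalizes by $\sigma_0$. By Theorems 4.1(i) and 4.2, its conclusion holds if and only if $\bar\gamma\to0$. The proof of Theorem 4.2 also shows that the correlation parameter in Theorem 6.2 of CNL is always zero.

**Example 4.1.** Let $t=1$, $X_m=X_1+V_m$ for each mediator $m$, and $X_p=X_2+\epsilon_p$ with $\operatorname{Var}(\epsilon_p)=1$. Let the $V_m$ form independent blocks of size $\lfloor n/2\rfloor$. Within a block, generate them along a complete DAG so that they have unit variances and correlations $1/2$.

Each mediator then has $q_j=\lfloor n/2\rfloor-1$ neighbors and $2^{q_j}$ parent sets. Assumption 4.1 holds, and Assumption 4.2 holds with $\Lambda=2$. If $\log p=o(n)$, joining the pairs whose sample partial correlation given $X_1$ exceeds $1/4$ recovers $\mathcal C$, by Bernstein's inequality. Each neighbor is a parent with probability $1/2$, so $\bar\gamma\ge q_j/(4n)\to1/8$. Thus Theorem 4.2 applies although the classical expansion fails.

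### 4.3. Confidence Intervals and Hypothesis Tests

Define the Wald statistic
$$T_n(\eta)=\frac{\sqrt n(\hat\eta-\eta)}{\hat s},\qquad \hat s^2=\hat\vartheta^2\hat\sigma_\theta^2+\hat\theta^2\hat\sigma_\vartheta^2,$$
and set it to zero if $\hat s^2\le0$. For $\zeta,u\in\mathbb R^2$, let
$$\Psi(\zeta,u)=\frac{\zeta_1u_2+\zeta_2u_1+u_1u_2}{\|\zeta+u\|}.$$

**Corollary 4.1** (Inference for the mediation effect). *Let $\zeta_n=\sqrt n(\theta/\sigma_\theta,\vartheta/\sigma_\vartheta)$, $N\sim N(0,\mathrm{Id}_2)$ and $z=\Phi^{-1}(1-\alpha/2)$. Under the assumptions of Theorem 4.2,*
$$\sup_x\big|P\{T_n(\eta)\le x\}-P\{\Psi(\zeta_n,N)\le x\}\big|\to0 .$$
*In particular:*

*(a) If $\|\zeta_n\|\to\infty$, the interval $\hat\eta\pm z\hat s/\sqrt n$ has limiting coverage $1-\alpha$.*

*(b) If $\theta=\vartheta=0$, then $T_n(0)\xrightarrow{d}N(0,1/4)$.*

*(c) Along every sequence with $\eta=0$, $\limsup P\{|T_n(0)|>z\}\le\alpha$.*

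In fixed dimension, the limit in (b) and the conservativeness in (c) are familiar properties of Wald tests for a product (see Glonek, 1993; Drton and Xiao, 2016). The corollary establishes them for MIDA in the present regime.

## 5. Discussion

In an LSEM, the restriction $q_j=o(\sqrt n)$ can be removed without changing the point estimator. Independence of the structural errors keeps the bias at order $1/n$, so large adjustment sets affect only the variance to first order. This independence is central to our proof. We do not claim to improve the Euclidean-norm bound of CNL for general sub-Gaussian vectors.

We have not proved new guarantees for general structure learning algorithms in dense graphs. However, the proofs use only that $\mathcal C$ is some CPDAG on the mediators. If $\hat{\mathcal C}$ is learned from an independent sample and satisfies Assumptions 4.1 and 4.2, the results hold conditionally for the effects defined by $\hat{\mathcal C}$, even if that graph is wrong. Finally, the cost of (3.2) is quadratic in the number of distinct parent sets, and we do not claim uniform coverage of the Wald interval when $\eta\neq0$ and $\zeta_n$ stays bounded.

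## Appendix A. Proofs of All Results

### A.1. Coordinates and Conventions

Let $\xi=(1,\epsilon_1/\operatorname{sd}(\epsilon_1),\dots,\epsilon_p/\operatorname{sd}(\epsilon_p))^T$, so that $E\xi\xi^T=\mathrm{Id}$. Coordinates of vectors in $\mathbb R^{p+1}$ are written $v(0),\dots,v(p)$. Every affine function of $X$ equals $v^T\xi$ for a unique $v$.

For one regression, drop the subscript $r$. Let $U$ be the $d$-dimensional subspace representing affine functions of $X_S$, and let $P$ be the orthogonal projection onto $U$. Write $A=a^T\xi$ and $B=b^T\xi$. Then
$$a\in U,\quad b\perp U,\quad a(0)=b(0)=0,\quad \gamma_{rs}=\operatorname{tr}(P_rP_s)/n\le1-\delta.\tag{A.1}$$
For $v\in U$, the number $\langle a,v\rangle$ is the contrast $c$ applied to the slopes of the affine function $v^T\xi$.

We write $V=O_*(\varepsilon_n)$ if $\big\|\,\|V\|\,\big\|_{L^k}\le C_k\varepsilon_n$ for every $k$. We write $V=O_{L^2}(\varepsilon_n)$ if this holds for $k=2$. All bounds are uniform over regressions and over deterministic vectors of norm at most one. By Hölder's inequality, $O_*$ bounds multiply.

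Extend the data to an i.i.d. sequence $\xi_1,\xi_2,\dots$. A *sample* is an index set $I$ with $\big||I|-n\big|\le m_0$. The lemmas below hold for each fixed $m_0$, and only bounded values of $m_0$ are used. For a sample $I$, let $M=\sum_{i\in I}\xi_i\xi_i^T$. Let $G$ be the inverse of $PMP+P$ on $U$, extended by zero on $U^\perp$. Define
$$R=\mathrm{Id}+(\nu-1)G-GM,\qquad \nu=n-d .$$
Since $GMP=P-G$, we have
$$RP=\nu G,\qquad Rb=b-GMb,\qquad R-\mathrm{Id}=P(R-\mathrm{Id}).\tag{A.2}$$

Let $\xi$ be a fresh observation, and put $h=\xi^TG\xi$ and $\rho=1/(1+h)$. A superscript $+$ indicates that $\xi$ has been added to the sample. The Sherman–Morrison formula gives
$$G^+=G-\rho G\xi\xi^TG,\quad G^+\xi=\rho G\xi,\quad R^+=R-\rho G\xi\xi^TR,\quad \xi^TR^+=\rho\,\xi^TR.\tag{A.3}$$
A subscript $i$ on $G$ or $R$ means that observation $i$ is deleted, and $\rho_i=1/(1+\xi_i^TG_i\xi_i)$. We use Lemma B.1(a) conditionally on the other observations without further mention.

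### A.2. Three Leave-One-Out Lemmas

**Lemma A.1** (One regression). *For deterministic $x,y$ of norm at most one:*

*(a) $\|G\|=O_*(1/n)$ and $(R-\mathrm{Id})x=O_*(\sqrt{d/n})$.*

*(b) $\rho=\nu/n+O_*(n^{-1/2})$.*

*(c) $(R^+-R)x=O_*(n^{-1/2})$ and $y^T(R^+-R)x=O_*(1/n)$.*

*(d) $y^T(R-\mathrm{Id})x=O_*(n^{-1/2}\|Py\|)$.*

*Proof.* (a) The first claim follows from Lemma B.3 and the deterministic bound $\|G\|\le1$. It also gives $\|G\|_F=O_*(n^{-1/2})$. Next,
$$(R-\mathrm{Id})x=GP(n\,\mathrm{Id}-M)x-(d+1)Gx .$$
Lemma B.1(b), applied on $U+\mathbb Rx$, gives $P(n\,\mathrm{Id}-M)x=O_*(\sqrt{nd})$. This proves the second claim.

(b) We have $h-\operatorname{tr}G=O_*(n^{-1/2})$. By (A.3), $0\le\operatorname{tr}G_i-\operatorname{tr}G\le\|G_i\|$, so Lemma B.2(a) gives $\operatorname{tr}G-E\operatorname{tr}G=O_*(n^{-1/2})$. Hence $\rho-E\rho=O_*(n^{-1/2})$. Since $\xi^TG^+\xi=1-\rho$, exchangeability gives
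$$(|I|+1)(1-E\rho)=E\operatorname{tr}(G^+M^+)=d-E\operatorname{tr}G^+=d+O(1).$$

(c) Use (A.3) together with $G\xi=O_*(n^{-1/2})$, $y^TG\xi=O_*(1/n)$ and $\xi^TRx=O_*(1)$.

(d) By (A.2), we may take $y$ to be a unit vector in $U$. Part (c) and Lemma B.2(a) bound the fluctuation around the mean. For the mean, part (b) and $y^T(G_i-G)x=O_*(n^{-2})$ give
$$E\,y^TGMx=\sum_{i\in I}E\{\rho_i(y^TG_i\xi_i)(\xi_i^Tx)\}=(\nu-1)E\,y^TGx+O(n^{-1/2}).$$
This says that $E\,y^T(R-\mathrm{Id})x=O(n^{-1/2})$. ∎

**Lemma A.2** (Two regressions on overlapping samples). *Let $R,G$ belong to regression $r$ and sample $I$, and let $R',G'$ belong to regression $s$ and sample $I'$. Suppose $|I|,|I'|\le n$. Put $\ell=|I\cap I'|$ and $f_\ell=(1-\gamma_{rs}\ell/n)^{-1}$. Then*
$$\langle Rx,R'y\rangle=f_\ell\langle x,y\rangle+O_*(n^{-1/2}),\qquad \frac{\nu_r\nu_s}{n}\operatorname{tr}(GG')=\gamma_{rs}f_\ell+O_*(n^{-1/2}).$$

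*Proof.* Adding the same fresh $\xi$ to both samples changes $\langle Rx,R'y\rangle$ by
$$-\rho(\xi^TRx)(\xi^TGR'y)-\rho'(\xi^TR'y)(\xi^TG'Rx)+\rho\rho'(\xi^TRx)(\xi^TR'y)\,\xi^TGG'\xi .$$
Each term is $O_*(1/n)$. Adding $\xi$ to only one sample produces one of the first two terms. By Lemma B.2(a), $\langle Rx,R'y\rangle$ is therefore within $O_*(n^{-1/2})$ of its mean.

Let $F_\ell=E(R^TR')$ for two samples of size exactly $n$ with overlap $\ell$. Smaller samples can be completed with distinct fresh observations, at a cost controlled by Lemma A.1(c). So in general
$$\langle Rx,R'y\rangle=x^TF_\ell y+O_*(n^{-1/2}).\tag{A.4}$$
Let $(x_u)$ be an orthonormal basis of $U_r$. By (A.2) and (A.4),
$$\nu_r\nu_s\operatorname{tr}(GG')=\sum_u\langle Rx_u,R'P_sx_u\rangle=\operatorname{tr}(P_rF_\ell P_s)+O_*(\sqrt n).\tag{A.5}$$
It remains to show that $\|F_\ell-f_\ell\mathrm{Id}\|\le Cn^{-1/2}$. Lemma A.1(a) gives $\|F_\ell\|\le C$. Independence and Lemma A.1(d) give $\|F_0-\mathrm{Id}\|\le Cn^{-1/2}$.

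For $\ell<n$, take two samples of size $n-1$ with overlap $\ell$, and independent fresh observations $\xi,\tilde\xi$. Put $D(\xi)=\rho G\xi\xi^TRx$ and $D'(\xi)=\rho'G'\xi\xi^TR'y$. Adding $\xi$ to both samples gives overlap $\ell+1$. Adding $\xi$ to the first and $\tilde\xi$ to the second gives overlap $\ell$. The terms linear in $D$ or $D'$ have the same mean in both cases, so
$$x^T(F_{\ell+1}-F_\ell)y=E\langle D(\xi),D'(\xi)\rangle-E\langle D(\xi),D'(\tilde\xi)\rangle .$$

Since $\|GG'\|_F=O_*(n^{-3/2})$, both $\xi^TGG'\tilde\xi$ and $\xi^TGG'\xi-\operatorname{tr}(GG')$ are $O_*(n^{-3/2})$. The second expectation is therefore $O(n^{-3/2})$. For the first, Lemma A.1(b) and (A.5) give
$$\rho\rho'\,\xi^TGG'\xi=n^{-2}\operatorname{tr}(P_rF_\ell P_s)+O_*(n^{-3/2}).$$
Also, $E\{(\xi^TRx)(\xi^TR'y)\}=x^TF_\ell y+O(n^{-1/2})$ by (A.4). Hence, in spectral norm,
$$F_{\ell+1}=F_\ell+n^{-2}\operatorname{tr}(P_rF_\ell P_s)F_\ell+O(n^{-3/2}).$$

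The matrices $f_\ell\mathrm{Id}$ satisfy the same recursion, because $f_{\ell+1}-f_\ell=\gamma_{rs}f_\ell f_{\ell+1}/n$ and $1\le f_\ell\le1/\delta$. The map $F\mapsto n^{-1}\operatorname{tr}(P_rFP_s)F$ is Lipschitz on bounded sets, uniformly in $n$. Thus $\varepsilon_\ell=\|F_\ell-f_\ell\mathrm{Id}\|$ satisfies
$$\varepsilon_{\ell+1}\le(1+C/n)\varepsilon_\ell+Cn^{-3/2}.$$
Iterating at most $n$ times completes the proof. ∎

For a fresh observation $\xi$, define $\phi_r(I)=(\xi^TRa_r)(\xi^TRb_r)$, where $R$ belongs to regression $r$ and sample $I$. Let $E_\xi$ integrate over $\xi$ only.

**Lemma A.3** (Fourth moments). *In the setting of Lemma A.2, scale $a_r,b_r,a_s,b_s$ to unit length. Then*
$$
\begin{aligned}
E_\xi\phi_r(I)&=O_*(n^{-1/2}),\\
E_\xi\{\phi_r(I)\phi_s(I')\}&=f_\ell^2g_{rs}+\chi_{rs}+O_*(n^{-1/2}),\\
E_\xi\{\phi_r(I)A_sB_s\}&=g_{rs}+\chi_{rs}+O_*(n^{-1/2}).
\end{aligned}
$$

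*Proof.* The first claim follows from Lemma A.2 because $a_r\perp b_r$. For the others, expand by Lemma B.1(c). Lemmas A.2 and A.1(d) evaluate the three pairings, which give $f_\ell^2g_{rs}$ and $g_{rs}$ respectively. Since $\chi_{rs}=\mathcal K(a_r,b_r,a_s,b_s)$, it remains to show
$$\mathcal K(v_1,\dots,v_4)=\mathcal K(x_1,\dots,x_4)+O_*(n^{-1/2}).$$
Here each $x_u$ is a unit vector, and $v_u$ is either $x_u$ or $Rx_u$ for some regression and sample.

Lemma A.1(d) gives $\|v_u(m)-x_u(m)\|_{L^k}\le C_k(P_{mm}/n)^{1/2}$, where $P$ is the relevant projection. Since $P_{mm}\le1$ and $\operatorname{tr}P\le n$,
$$\max_m\|v_u(m)-x_u(m)\|_{L^k}\le C_kn^{-1/2},\qquad\sum_m\|v_u(m)\|_{L^k}^2\le C_k .$$
Replace the four arguments one at a time in (B.1). Each resulting summand contains one difference, which contributes $C_kn^{-1/2}$. It also contains at least two other factors indexed by $m$. The inequalities of Minkowski, Hölder and Cauchy–Schwarz now bound the sum over $m$ by $O_*(n^{-1/2})$. ∎

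### A.3. Proof of Theorem 3.1

Normalize $\omega=1$. We prove estimates for one regression, or one pair, with $\|a\|=\|b\|=1$. These estimates are then multiplied by $\omega_r$, or by $\omega_r\omega_s$, and summed using Minkowski's inequality. The number of regressions therefore does not enter the error terms.

Unless stated otherwise, the sample is $\{1,\dots,n\}$. Write $E_i$ for conditional expectation given $\xi_1,\dots,\xi_i$, and $E^i$ for integration over $\xi_i$ alone.

**Step 1: Reduction to the regularized estimator.** Let $\mathcal E$ be the event that the bound in Lemma B.3 holds on $U_r$ for every maximal set $S_r$. It then holds for every $r$. Taking $c_0$ to be half the exponent in that lemma gives the required probability bound.

On $\mathcal E$, let $G^\circ$ be the inverse of $PMP$ on $U$, extended by zero. Then $\|G^\circ\|\le C/n$ and $G^\circ-G=G^\circ G$. The OLS fit to any responses $y_i$ is represented by $G^\circ\sum_i\xi_iy_i$. Hence the OLS contrast has error $a^TG^\circ Mb$, and
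$$\hat A_i=n\,a^TG^\circ\xi_i,\qquad\hat e_i=\xi_i^T(b-G^\circ Mb).\tag{A.6}$$
Put $\Delta=a^TGMb=-a^TRb$ and $W=\sqrt n\sum_r\Delta_r$. By Lemma A.1(a), $GMb=O_*(1)$, so $1_{\mathcal E}\,a^TG^\circ GMb=O_*(1/n)$. Since $P(\mathcal E^c)$ is exponentially small,
$$1_{\mathcal E}\sqrt n(\hat\beta-\beta)=W+O_*(n^{-1/2}).\tag{A.7}$$

**Step 2: The bias.** In this step, $G$ is computed from $n-1$ observations and $\xi$ is the remaining one. Put $x=Ga$ and $h_0=\operatorname{tr}G$. By (A.3) and exchangeability,
$$E\Delta=nE\frac{(x^T\xi)(b^T\xi)}{1+h}.$$
Insert the identity
$$\frac1{1+h}=\frac1{1+h_0}-\frac{h-h_0}{(1+h_0)^2}+\frac{(h-h_0)^2}{(1+h_0)^2(1+h)} .$$
The first term contributes zero because $x\perp b$. The third contributes $O(1/n)$ because $x=O_*(1/n)$ and $h-h_0=O_*(n^{-1/2})$.

For the second term, apply Lemma B.1(c) to a spectral decomposition of $G$. Using $Gb=0$ and $b(0)=0$, we obtain
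$$
\begin{aligned}
E_\xi\{(x^T\xi)(b^T\xi)(h-h_0)\}={}&\sum_{m\ge1}\kappa_mx(m)b(m)G_{mm}\\
&+\sum_{m\ge1}\kappa'_m\{x(0)b(m)G_{mm}+2x(m)b(m)G_{0m}\}.
\end{aligned}
$$
This is at most $C\|x\|\|G\|+C|x(0)|\|G\|_F$ in absolute value. Now $x=Ra/\nu$ and $a(0)=0$, so Lemma A.1(d) gives $x(0)=O_*(n^{-3/2})$. The expression is therefore $O_*(n^{-2})$. We conclude that
$$E\Delta=O(1/n),\qquad EW=O(n^{-1/2}).\tag{A.8}$$

**Step 3: Proof of (i).** Let $\Delta_{r,i}$ and $W_i$ be computed without observation $i$, keeping $n$ and $\nu_r$ unchanged in their definitions. Put
$$\phi_{r,i}=(\xi_i^TR_{r,i}a_r)(\xi_i^TR_{r,i}b_r),\qquad\phi_i=\sum_r\phi_{r,i}.$$
By (A.2), (A.3) and Lemma A.1(b),
$$\Delta_r-\Delta_{r,i}=\frac{\rho_{r,i}}{\nu_r}\phi_{r,i}=\frac{\phi_{r,i}}n+O_*(n^{-3/2}),\qquad W-W_i=\frac{\phi_i}{\sqrt n}+O_*(1/n).\tag{A.9}$$
Lemma A.1(a) gives $\phi_{r,i}=A_{r,i}B_{r,i}+O_*(\sqrt{d_r/n})$. Deleting one observation therefore changes $\Delta_r-n^{-1}\sum_iA_{r,i}B_{r,i}$ by $O_*(\sqrt{d_r}\,n^{-3/2})$. By Lemma B.2(a) and (A.8), this variable is $O_*(\sqrt{d_r}/n)$. Together with (A.7) and (A.8), this proves (i).

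**Step 4: The variance.** Let $D_i=E_iW-E_{i-1}W=E_i(1-E^i)(W-W_i)$. By (A.9) and the first claim of Lemma A.3,
$$D_i=n^{-1/2}E_i\phi_i+O_*(1/n).$$
Hence
$$V:=\sum_iD_i(W-W_i)=\frac1n\sum_i\phi_iE_i\phi_i+O_*(n^{-1/2}).$$

Each factor $\xi_i^TR_{r,i}x$ is $O_*(1)$. By Lemma A.1(c), it changes by $O_*(n^{-1/2})$ when another observation is deleted. These two properties pass to products and to the conditional expectations $E_i$. Lemma B.2(b) therefore lets us replace $\phi_iE_i\phi_i$ by $E^i(\phi_iE_i\phi_i)$ in the average, with error $O_{L^2}(n^{-1/2})$.

Define $\phi_i'$ like $\phi_i$, but with $\xi_{i+1},\dots,\xi_n$ replaced by independent copies. Then $E_i\phi_i=E(\phi_i'\mid\xi_1,\dots,\xi_n)$. The two samples underlying $\phi_i$ and $\phi_i'$ have overlap $i-1$. Lemma A.3, integrated over the copies, gives
$$E^i(\phi_iE_i\phi_i)=\sum_{r,s}\Big[\frac{g_{rs}}{\{1-\gamma_{rs}(i-1)/n\}^2}+\chi_{rs}\Big]+O_*(n^{-1/2}).$$
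Average over $i$ and use $\int_0^1(1-\gamma u)^{-2}du=(1-\gamma)^{-1}$. The Riemann sum error is $O(1/n)$, so
$$V=\sigma^2+O_{L^2}(n^{-1/2}).\tag{A.10}$$

**Step 5: Proof of (ii) and (iii).** We have $E^iD_i=0$, and $W_i$ does not depend on $\xi_i$. Hence $EV=\sum_iED_i^2=\operatorname{Var}W$. Put $L=n^{-1/2}\sum_iZ_i$. By (A.9) and the last claim of Lemma A.3,
$$E(WL)=n^{-1/2}\sum_iE\{(W-W_i)Z_i\}=\sigma_0^2+O(n^{-1/2}).$$
With (A.8) and (A.10), this gives $E(W-L)^2=\sigma^2-\sigma_0^2+O(n^{-1/2})$. Part (ii) now follows from (A.7).

For (iii), let $\tilde W=(W-EW)/\sigma$ and $\tilde W_i=(W_i-EW)/\sigma$. For $f$ as in Lemma B.1(d),
$$E\{\tilde Wf(\tilde W)\}=\sigma^{-1}\sum_iE\big[D_i\{f(\tilde W)-f(\tilde W_i)\}\big].$$
Expanding $f$ around $\tilde W$ gives
$$|E\{f'(\tilde W)-\tilde Wf(\tilde W)\}|\le\frac{E|V-\sigma^2|}{\sigma^2}+\frac1{\sigma^3}\sum_iE\{|D_i|(W-W_i)^2\}\le\frac{C}{\sigma^3\sqrt n}.$$
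Here we used $\sigma\le C$, which follows from $|g_{rs}|+|\chi_{rs}|\le C\omega_r\omega_s$. Lemma B.1(d), (A.7) and (A.8) prove (iii).

**Step 6: The estimator $\hat\gamma_{rs}$.** Adjoin the $i$th coordinate vector of $\mathbb R^n$ to the design of regression $r$. The new residual projection does not depend on $\xi_i$, and it differs from $\Pi_r$ by a projection of rank at most one. So $\operatorname{tr}(\Pi_r\Pi_s)$ is within 2 of a variable that does not depend on $\xi_i$. By Lemma B.2(a), it is within $O_*(\sqrt n)$ of its mean.

To compute the mean, let $H_r=(\xi_i^TG_r\xi_{i'})_{i,i'\le n}$. Always $0\preceq H_r\preceq\mathrm{Id}$, and on $\mathcal E$ we have $\|\Pi_r-(\mathrm{Id}-H_r)\|\le C/n$. Thus
$$E\operatorname{tr}(\Pi_r\Pi_s)=E\operatorname{tr}\{(\mathrm{Id}-H_r)(\mathrm{Id}-H_s)\}+O(1).$$
Let $G_{r,12}$ omit observations 1 and 2. Lemma A.1(b) and (A.3), the latter applied twice for the off-diagonal entry, give
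$$1-(H_r)_{11}=\frac{\nu_r}n+O_*(n^{-1/2}),\qquad(H_r)_{12}=\frac{\nu_r^2}{n^2}\,\xi_1^TG_{r,12}\xi_2+O_*(1/n).$$
Here $\xi_1^TG_{r,12}\xi_2=O_*(n^{-1/2})$. By Lemma A.2,
$$E\{(H_r)_{12}(H_s)_{12}\}=\frac{\nu_r^2\nu_s^2}{n^4}E\operatorname{tr}(G_{r,12}G_{s,12})+O(n^{-3/2})=\frac{\nu_r\nu_s}{n^3}\frac{\gamma_{rs}}{1-\gamma_{rs}}+O(n^{-3/2}).$$
Summing the diagonal and off-diagonal terms gives
$$\frac{n\operatorname{tr}(\Pi_r\Pi_s)}{\nu_r\nu_s}=\frac1{1-\gamma_{rs}}+O_*(n^{-1/2}).$$
The map $u\mapsto1-1/\max(1,u)$ is 1-Lipschitz, so $\hat\gamma_{rs}=\gamma_{rs}+O_*(n^{-1/2})$.

**Step 7: Proof of (iv).** In this step all errors are multiplied by $1_{\mathcal E}$. Since $P\xi_i=O_*(\sqrt n)$, replacing $G^\circ$ by $G$ changes each expression in (A.6) by $O_*(n^{-1/2})$. Then (A.2), (A.3) and Lemma A.1(b) give
$$\hat A_{r,i}=\xi_i^TR_{r,i}a_r+O_*(n^{-1/2}),\qquad\hat B_{r,i}=\xi_i^TR_{r,i}b_r+O_*(n^{-1/2}).$$
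Apply Lemma B.2(b) as in Step 4, followed by Lemmas A.2 and A.3 with $\ell=n-1$. Each of the four inner products in $\hat g_{rs}$ equals its population version divided by $1-\gamma_{rs}$, up to $O_{L^2}(n^{-1/2})$. Consequently
$$E\Big\{1_{\mathcal E}\Big|\hat g_{rs}-\frac{g_{rs}}{(1-\gamma_{rs})^2}\Big|\Big\}\le Cn^{-1/2}.$$
In the same way,
$$\frac1n\sum_i\hat A_{r,i}\hat B_{r,i}\hat A_{s,i}\hat B_{s,i}=\frac{g_{rs}}{(1-\gamma_{rs})^2}+\chi_{rs}+O_{L^2}(n^{-1/2}).$$
Multiplying the last display by $\nu_r\nu_s/n^2$ and summing proves the claim for the sandwich. For $\hat\sigma^2$, subtract $\hat\gamma_{rs}\hat g_{rs}$ from the last display, and use Step 6 and $0\le\hat\gamma_{rs}\le1$. The result is $g_{rs}/(1-\gamma_{rs})+\chi_{rs}$, with an $L^1$ error of order $n^{-1/2}$. Summing over $r,s$ completes the proof. ∎

### A.4. Proof of Theorem 4.1

By Assumption 4.3, we may compute all estimators from $\mathcal C$. By Lemma B.4 and Assumption 4.1, Theorem 3.1 applies for large $n$. From here on, $a_S$, $b_S$ and $g_{SS'}$ refer to the unweighted coefficient of $X_j$. Then $\|a_S\|\|b_S\|=w_S$ and $\omega=\sum_S\pi_Sw_S\le\Lambda w_0$. In particular, $\sigma_0\le Cw_0$.

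Let $x$ be the unit vector representing the standardized residual of $X_j$ on $X_{[t]}$. Let $y$ represent $\epsilon_p/\operatorname{sd}(\epsilon_p)$. The response has no children, so for every $S\in\mathcal S$,
$$\langle a_S,x\rangle=1/\tau_{j|[t]},\qquad\langle b_S,y\rangle=\operatorname{sd}(\epsilon_p),\qquad\langle a_S,y\rangle=\langle x,y\rangle=0.\tag{A.11}$$
Put $\bar a=\sum_S\pi_Sa_S$. Then $Z=(\bar a^T\xi)\epsilon_p+Z'$, where $(\bar a^T\xi,Z')$ is independent of $\epsilon_p$. Hence
$$\sigma_0^2\ge\operatorname{Var}(\epsilon_p)\|\bar a\|^2\ge\operatorname{Var}(\epsilon_p)\langle\bar a,x\rangle^2=w_0^2 .$$

Next, let $\Gamma_S=(a_Sb_S^T+b_Sa_S^T)/\sqrt2$ and $\Gamma_*=(xy^T+yx^T)/\sqrt2$. In the Frobenius inner product, $g_{SS'}=\langle\Gamma_S,\Gamma_{S'}\rangle$, $\|\Gamma_S\|_F=w_S$ and $\|\Gamma_*\|_F=1$. By (A.11), $\langle\Gamma_S,\Gamma_*\rangle=w_0$. So $(g_{SS'}-w_0^2)$ is the Gram matrix of the matrices $\Gamma_S-w_0\Gamma_*$, and it is positive semidefinite.

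By (A.1), $(\gamma_{SS'})$ is also a Gram matrix. The Schur product theorem shows that the matrix with entries $\gamma_{SS'}/(1-\gamma_{SS'})=\sum_{k\ge1}\gamma_{SS'}^k$ is positive semidefinite. A second application of that theorem gives
$$\sigma_\vartheta^2-\sigma_0^2=\sum_{S,S'}\pi_S\pi_{S'}\frac{\gamma_{SS'}}{1-\gamma_{SS'}}g_{SS'}\ge w_0^2\sum_{S,S'}\pi_S\pi_{S'}\frac{\gamma_{SS'}}{1-\gamma_{SS'}}\ge w_0^2\bar\gamma .$$
The upper bound follows from $|g_{SS'}|\le\Lambda^2w_0^2$. This proves (i).

Part (ii) follows from Theorem 3.1(i) and Jensen's inequality. For (iii), Theorem 3.1(i) shows that $1_{\mathcal E}\sqrt n\,\mathrm{Rem}/w_0$ is bounded in $L^4$. It therefore tends to zero in probability if and only if it does so in $L^2$. By Theorem 3.1(ii) and part (i), this happens exactly when $\bar\gamma\to0$. ∎

### A.5. Proof of Theorem 4.2

Index the regression of $X_j$ on $X_{[t]}$ by $\theta$. No node in $[t]$ has a parent outside $[t]$, so $U_\theta$ is the span of the coordinates $0,\dots,t$. Thus $a_\theta$ and $b_\theta$ have disjoint supports, and (A.1) and (B.1) give $\chi_{\theta\theta}=\chi_{\theta S}=0$. In particular, (3.1) for this regression equals $\sigma_\theta^2$.

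Both $a_\theta$ and $b_\theta$ lie in $U_S$, so both are orthogonal to $b_S$. Hence $g_{\theta S}=0$ as well.

Fix a unit vector $(u_1,u_2)$ and apply Theorem 3.1 to $u_1\theta/\sigma_\theta+u_2\vartheta/\sigma_\vartheta$. The cross terms vanish, so its variance (3.1) is one. Its scale $\omega$ is at most $1+\Lambda$, by Theorem 4.1(i). Theorem 3.1(iii) and the Cramér–Wold device give the joint limit. Theorem 3.1(iv) gives the consistency of both variance estimators. ∎

### A.6. Proof of Corollary 4.1

Let $u_n$ be the standardized vector in Theorem 4.2. Substitution gives $T_n(\eta)=\{1+o_P(1)\}\Psi(\zeta_n,u_n)$.

Every subsequence has a further subsequence along which either $\zeta_n\to\zeta\in\mathbb R^2$, or $\|\zeta_n\|\to\infty$ and $\zeta_n/\|\zeta_n\|\to v$. In the first case, both $T_n(\eta)$ and $\Psi(\zeta_n,N)$ converge in distribution to $\Psi(\zeta,N)$. This limit has no atoms, since each level set of $\Psi(\zeta,\cdot)$ lies in the zero set of a nonzero polynomial. In the second case, both converge to $v_1N_2+v_2N_1\sim N(0,1)$. Pólya's theorem gives the uniform statement, and (a) follows.

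For (b), write $N=\|N\|(\cos\varphi,\sin\varphi)$. Then $\Psi(0,N)=\frac12\|N\|\sin2\varphi$, which has the law of $N_2/2$. For (c), one coordinate of $\zeta_n$ is zero. If $\zeta_1=0$, then
$$|\Psi(\zeta,N)|=|N_1|\,\frac{|\zeta_2+N_2|}{\|\zeta+N\|}\le|N_1| ,$$
and the other case is symmetric. ∎

## Appendix B. Technical Tools and Supporting Lemmas

**Lemma B.1** (Standard facts).

*(a) For a deterministic vector $v$ and matrix $Q$, we have $v^T\xi=O_*(\|v\|)$, $Q\xi=O_*(\|Q\|_F)$ and $\xi^TQ\xi-\operatorname{tr}Q=O_*(\|Q\|_F)$.*

*(b) Project $m$ independent copies of $\xi$ onto a fixed $d$-dimensional subspace, and form the $m\times d$ matrix of their orthonormal coordinates. With probability at least $1-2e^{-cu^2}$, its singular values lie within $C\sqrt d+u$ of $\sqrt m$.*

*(c) For deterministic $v_1,\dots,v_4$,*
$$E\prod_{u=1}^4v_u^T\xi=\langle v_1,v_2\rangle\langle v_3,v_4\rangle+\langle v_1,v_3\rangle\langle v_2,v_4\rangle+\langle v_1,v_4\rangle\langle v_2,v_3\rangle+\mathcal K(v_1,\dots,v_4),$$
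*where $\kappa_m=E\xi(m)^4-3$, $\kappa'_m=E\xi(m)^3$ and*
$$\mathcal K(v_1,\dots,v_4)=\sum_{m\ge0}\kappa_m\prod_{u}v_u(m)+\sum_{u}v_u(0)\sum_{m\ge1}\kappa'_m\prod_{u'\ne u}v_{u'}(m).\tag{B.1}$$

*(d) For square-integrable $W$, $d_W(W,N(0,1))\le\sup_f|E\{f'(W)-Wf(W)\}|$. The supremum is over bounded $f$ such that $|f'|\le1$ and $f'$ is 2-Lipschitz.*

*Proof.* Part (a) follows from the sub-Gaussian Hoeffding inequality and the Hanson–Wright inequality (Rudelson and Vershynin, 2013). The constant coordinate adds to the centered quadratic form only a linear form, whose coefficients have norm at most $2\|Q\|_F$. Part (b) is Theorem 5.39 of Vershynin (2012), which requires independent sub-Gaussian rows with identity second moment matrix. Part (c) follows by expanding the product and using independence, with $\kappa_0=-2$. Part (d) is Stein's bound (Chen et al., 2011, Lemma 2.4). ∎

The next lemma collects two familiar stability arguments. Part (a) is a moment form of the Efron–Stein inequality, and part (b) is of the kind used by Bousquet and Elisseeff (2002).

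**Lemma B.2** (Deleting observations).

*(a) Let $F$ be a function of $O(n)$ independent observations. Suppose that $F-F_i=O_*(\varepsilon)$ for each $i$, where $F_i$ does not depend on observation $i$. Then $F-EF=O_*(\sqrt n\,\varepsilon)$.*

*(b) Let $\psi_1,\dots,\psi_n$ be functions of $\xi_1,\dots,\xi_n$ with $\|\psi_i\|_{L^2}\le C$. Suppose that, for each $i'\ne i$, $\psi_i$ is within $Cn^{-1/2}$ in $L^2$ of a variable not depending on $\xi_{i'}$. Then $n^{-1}\sum_i(\psi_i-E^i\psi_i)=O_{L^2}(n^{-1/2})$.*

*Proof.* (a) The martingale differences of $F$ are $E_i(1-E^i)(F-F_i)=O_*(\varepsilon)$. Apply the inequalities of Burkholder and Minkowski.

(b) The operators $Q_i=1-E^i$ are commuting orthogonal projections on $L^2$. For $i\ne i'$,
$$|\langle Q_i\psi_i,Q_{i'}\psi_{i'}\rangle|=|\langle Q_iQ_{i'}\psi_i,Q_iQ_{i'}\psi_{i'}\rangle|\le C^2/n .$$
Sum over all pairs, including the $n$ diagonal terms. ∎

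**Lemma B.3** (Smallest eigenvalue). *There is $\lambda=\lambda(K,\delta)>0$ with the following property. For any fixed subspace $U$ of dimension $d\le(1-\delta)n$ and any sample, with probability at least $1-Ce^{-cn}$,*
$$v^TMv\ge\lambda n\|v\|^2\quad\text{for all }v\in U .$$

*Proof.* We may assume that $n$ is large. Let $z_i\in\mathbb R^d$ be the orthonormal coordinates of $P\xi_i$. Choose disjoint subsamples of sizes $m_1=\lceil(1-\delta/2)n\rceil$ and $m_2=\lceil\delta n/4\rceil$. Let $M_1$ and $M_2$ be the corresponding sums of $z_iz_i^T$.

We first show that $M_1$ has few small eigenvalues. Fix $\varepsilon\in(0,1)$, let $Q=(M_1+\varepsilon n\,\mathrm{Id})^{-1}$, and let $Q_i$ omit $z_i$. Then
$$d\ge\operatorname{tr}(QM_1)=\sum_i\Big(1-\frac1{1+z_i^TQ_iz_i}\Big),$$
so $E(1+z_i^TQ_iz_i)^{-1}\ge1-d/m_1\ge\delta/2$.

We have $0\le\operatorname{tr}Q_i-\operatorname{tr}Q\le1/(\varepsilon n)$ and $\|Q_i\|_F\le1/(\varepsilon\sqrt n)$. Lemmas B.1(a) and B.2(a) give $E|z_i^TQ_iz_i-E\operatorname{tr}Q|\le C/(\varepsilon\sqrt n)$. Hence $1+E\operatorname{tr}Q\le4/\delta$ for large $n$. By the bounded differences inequality, $\operatorname{tr}Q\le4/\delta$ with probability at least $1-e^{-2\varepsilon^2n}$. On that event, the span $\mathcal V$ of the eigenvectors of $M_1$ with eigenvalue at most $\varepsilon n$ has dimension at most $8\varepsilon n/\delta$.

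Now condition on the first subsample and apply Lemma B.1(b) to the second, on $\mathcal V$ and on $\mathbb R^d$. If $\varepsilon=\varepsilon(K,\delta)$ is small enough, then with probability at least $1-4e^{-cn}$,
$$v^TM_2v\ge\frac{\delta n}{16}\|v\|^2\quad(v\in\mathcal V),\qquad\|M_2\|\le C_1^2n .$$
Write $v=v_1+v_2$ with $v_1\in\mathcal V$ and $v_2\perp\mathcal V$, and put $u=\{v^T(M_1+M_2)v/n\}^{1/2}$. Then $\|v_2\|\le u/\sqrt\varepsilon$, and
$$\frac{\sqrt\delta}{4}\|v_1\|\le\frac{\|M_2^{1/2}v_1\|}{\sqrt n}\le u+C_1\|v_2\| .$$
Thus $\|v\|\le Cu$, as required. ∎

**Lemma B.4** (Maximal parent sets). *The collection $\mathcal S$ has at most $\max(1,q_j)$ inclusion-maximal members.*

*Proof.* Let $\mathcal D$ be the set of directed parents of $j$ in $\mathcal C$, and let $\mathcal N$ be its set of undirected neighbors. By Lemma 3.1 of Maathuis et al. (2009), the possible parent sets are the sets $\mathcal D\cup\mathcal Q$, with $\mathcal Q\subseteq\mathcal N$, for which directing $\mathcal Q$ into $j$ creates no new v-structure at $j$.

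A CPDAG is a chain graph with chordal chain components and no induced subgraph $u\to j-v$ (Andersson et al., 1997, Theorem 4.1). The admissible sets $\mathcal Q$ are therefore exactly the cliques, including the empty one, of the chordal graph induced on $\mathcal N$. By a perfect elimination ordering, a nonempty chordal graph has at most as many maximal cliques as vertices. ∎
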